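# On the Decay Schedules under Which Continual Learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based continual learning gives the previous task and the current task separate step sizes, and decaying the second is one way to limit forgetting. We ask which decay schedules are *safe*, meaning that bounded iterates converge for all real-analytic losses. For exact gradients, we classify all monotone schedules up to asymptotic equivalence. Every schedule asymptotic to a given one is safe if and only if it is at most $t^{-1+o(1)}$. Some schedule asymptotic to it is safe if and only if it meets an explicit condition that forbids abrupt drops. Two exact criteria follow. A convex schedule $\beta_t$ is safe if and only if $\min\{1,\log(1/\beta_t)/\log t\}$ has a limit. Multiplying the step size by $\gamma$ at times $r^j$ is safe if and only if $\gamma r\le1$. The failures occur for a polynomial previous task and a convex quadratic current task in three variables.

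## 1 Introduction

A continual learner has to fit new data while keeping what it has already learned. Memory-based methods store a few old examples and combine their gradient with the gradient of the new task (Lopez-Paz and Ranzato, 2017; Chaudhry et al., 2019). Han et al. (2023) analyze these methods through the update

$$x^{t+1}=x^t-\alpha\nabla f(x^t)-\beta_t\nabla g(x^t),\tag{1}$$

written here with exact gradients and a fixed $\alpha$. The loss $f$ belongs to the previous task and $g$ to the current task. Their analysis leads to the constraint $0<\beta_t<\alpha\le2/L$, where $L$ is the smoothness constant, and to the recommendation that step sizes should decay. It does not say how they should decay.

With a fixed ratio $\lambda=\beta_t/\alpha$, a limit of (1) satisfies $\nabla f=-\lambda\nabla g$. When the tasks conflict, the ratio must therefore vanish if the model is to become stationary for $f$. Every monotone vanishing ratio achieves $\nabla f(x^t)\to0$. However, $f$ may have a continuum of minimizers, which can behave differently on examples outside the memory. So it also matters whether the model settles on one of them.

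In this work, we ask which schedules make $x^t$ converge. We take the losses to be real analytic, since gradient descent on a single $C^\infty$ loss can already fail to converge. Our contributions are as follows.

- We construct polynomial tasks on which the model moves back and forth forever along the minimizers of $f$. This happens under every schedule that is sometimes slow and sometimes drops quickly (Theorem 4.2).
- We show that this is the only obstruction determined by the asymptotics of the schedule. The result is a classification of all monotone schedules up to asymptotic equivalence (Theorem 4.5).
- We derive necessary and sufficient conditions for step decay and for convex decay. For example, $t^{-1/2}$ is safe. It becomes unsafe if it is rounded to powers of two, or if its exponent oscillates by an arbitrarily small fixed amount.

## 2 Related Work

**Memory-based methods.** GEM and A-GEM modify the current gradient using the memory (Lopez-Paz and Ranzato, 2017; Chaudhry et al., 2019). Mirzadeh et al. (2020) observe that lowering the learning rate from task to task reduces forgetting. Han et al. (2023) bound the smallest expected squared gradient of $f$ in terms of a cumulative forgetting term. Section 5.3 shows that finiteness of this term is neither necessary nor sufficient for convergence of the model.

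**Convergence of iterates.** For a fixed analytic loss, the Łojasiewicz inequality gives convergence of bounded descent sequences (Absil et al., 2005). Stochastic versions are due to Tadić (2015) and Dereich and Kassing (2021). The closest results to ours treat analytic gradient flows with a forcing term $e(t)$ (Huang and Takáč, 2001; Chill and Jendoubi, 2003). The standard hypothesis there is $\int_t^\infty\|e\|^2=O(t^{-1-\delta})$ for some $\delta>0$. Applied to the forcing $\beta_t\nabla g$, it asks for decay like $t^{-p}$ with $p>1$, which makes the total step on the current task finite.

Our Lyapunov function adapts the method of following points of least gradient on level sets, due to Kurdyka (1998) and developed by Bolte et al. (2010). The uniform bound (5) below is an idea of D'Acunto and Kurdyka (2021).

**Vanishing regularization.** For convex losses, (1) is a discretization of hierarchical minimization (Attouch and Czarnecki, 2010). If $f$ is convex with a minimizer and $g=\|x\|^2/2$, the flow converges for every vanishing nonintegrable weight (Cominetti et al., 2008). That paper also gives a counterexample for general monotone operators, using a weight of unbounded variation. Kassing et al. (2025) treat the convex stochastic case. Our counterexamples have polynomial losses and monotone weights. We know of no earlier necessary and sufficient condition on the schedule in the nonconvex setting.

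## 3 Preliminaries

We fix the replay memory. Let $f$ be its mean loss and let $g$ be the mean loss of the current task. With $\lambda_t=\beta_t/\alpha$ and $h_\lambda=f+\lambda g$, update (1) reads

$$x^{t+1}=x^t-\alpha\nabla h_{\lambda_t}(x^t).$$

**Assumption 3.1.** The functions $f,g:\mathbb R^d\to\mathbb R$ are real analytic. The iterates stay in a closed ball or box $X$ with nonempty interior. On $X$, the gradient $\nabla f$ is $L$-Lipschitz, and $0<\alpha<2/L$.

Analyticity holds, for example, for networks with tanh or softplus activations and squared or cross-entropy loss. We call a run of (1) *admissible* if it satisfies Assumption 3.1. It has *finite length* if $\sum_t\|x^{t+1}-x^t\|<\infty$, which implies convergence.

A *schedule* is a nonincreasing sequence $\lambda_t\in(0,1)$ that tends to zero. It is *safe* if every admissible run with this schedule converges, in every dimension. Two schedules are *asymptotic* if their ratio tends to one. We write $D_t=\lambda_t-\lambda_{t+1}$, and call a schedule *convex* if $D_t$ is eventually nonincreasing. The decay exponents are

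$$p_t=\frac{\log(1/\lambda_t)}{\log t},\qquad \underline p=\liminf_t p_t,\qquad \overline p=\limsup_t p_t.$$

We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Definition 3.2.** A schedule is *gradual* if

$$\frac{\lambda_{t+\lceil\lambda_t^{-k}\rceil}}{\lambda_t}\to1\qquad\text{for every }k\text{ with }1\le k<1/\underline p .$$

At its slowest, a schedule takes about $\lambda^{-1/\underline p}$ steps to reach the level $\lambda$. A gradual schedule does not lose a fixed fraction of its value in a window shorter than this by a power of $\lambda$. The condition is vacuous when $\underline p\ge1$.

## 4 Continual Learning with a Vanishing Step-Size Ratio

We first describe how convergence fails, then give sufficient conditions, and finally combine the two. All proofs are in Appendix B. The first lemma shows that stationarity alone does not distinguish between schedules.

**Lemma 4.1.** *For every schedule, every admissible run satisfies $\sum_t\|x^{t+1}-x^t\|^2<\infty$ and $\nabla f(x^t)\to0$.*

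### 4.1 A Pair of Tasks with No Limit

Let $q(U)=U^2(3U^2-20U+36)$ and

$$Q(U,\theta)=(1+U^2)\,\theta^2+q(U)\,(1-\theta)^2 .$$

For $x=(z,u,\theta)\in\mathbb R^3$, consider

$$f(x)=\frac{z^{m+1}}{m+1}+z^n\,Q\!\left(\frac{u-z}{z^2},\theta\right),\qquad g(x)=\frac\epsilon2(1-z)^2.\tag{2}$$

For odd $m$ and even $n>8$, the function $f$ is a nonnegative polynomial whose zero set is the plane $z=0$.

**Theorem 4.2.** *Let $1\le k_1<k_2$. There are parameters $m,n,\epsilon$, a number $\omega>0$ and a box $X\ni0$ such that, for every schedule, every run on (2) with $x^0\in X$ and $\alpha\in(0,1]$ is admissible. Suppose also that each of the following holds for infinitely many $t$:*

$$\lambda_t\ge t^{-1/k_2},\tag{3}$$

$$\lambda_{t+\lceil\lambda_t^{-k_1}\rceil}\le(1-\lambda_t^{\omega})\,\lambda_t.\tag{4}$$

*Then every such run satisfies $0=\liminf_t\theta_t<\limsup_t\theta_t$. In particular, the schedule is unsafe.*

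The mechanism is hysteresis. The coordinate $z$ follows the schedule, while $U=(u-z)/z^2$ and $\theta$ descend on $Q$, with $\theta$ much slower than $U$. The only critical point of $Q$ is the origin, and the slow periods (3) bring the model there. However, $Q(\cdot,0)$ has a second well at $U=3$. A drop as in (4) lowers $z$ before $u$ can react, which moves the model into this well. It can return only after $\theta$ has moved a fixed distance.

The start $x^0=0$ is a global minimizer of $f$. An old example outside the memory with loss $\theta^2$ is fitted exactly at this start, and is then forgotten and relearned infinitely often.

### 4.2 Theoretical Convergence Analysis

Fast schedules need no regularity beyond monotonicity.

**Theorem 4.3.** *If $\underline p\ge1$, every admissible run has finite length.*

This covers nonsummable schedules with arbitrarily abrupt drops. Slower schedules need a bound on their increments.

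**Theorem 4.4.** *Let $\underline p<1$. Suppose that $D_t>0$ for large $t$, and that $D_t=O(\lambda_t^{1+k})$ for every $k<1/\underline p$. If $\underline p=0$, suppose also that $\sum_{t:\,D_t>D_{t-1}}\lambda_t<\infty$. Then every admissible run has finite length.*

### 4.3 Classification of Schedules

The following theorem is our main result.

**Theorem 4.5.** *Let $(\lambda_t)$ be any schedule.*

1. *Every schedule asymptotic to $(\lambda_t)$ is safe if and only if $\underline p\ge1$.*
2. *Some schedule asymptotic to $(\lambda_t)$ is safe if and only if $(\lambda_t)$ is gradual.*
3. *If $(\lambda_t)$ is gradual and $\underline p<1$, then $\underline p=\overline p$.*

There are thus exactly three cases.

| Schedule | Schedules asymptotic to it |
|---|---|
| $\underline p\ge1$ | all are safe |
| $\underline p<1$, gradual | some are safe and some are unsafe |
| $\underline p<1$, not gradual | none is safe |

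**Remark 4.6.** In the middle case, the asymptotic class does not determine safety. Theorems 4.2 and 4.4 decide many of its members, including all convex ones. We do not have a criterion for every member.

## 5 Step-Size Schedules for Continual Learning

We now apply the classification to common families of schedules. The derivations are in Appendix C.

### 5.1 Step Decay

**Corollary 5.1.** *A schedule with $\liminf_t\lambda_{t+1}/\lambda_t<1$ is safe if and only if $\underline p\ge1$. In particular, let $0<\gamma<1<r$, and multiply $\beta_t$ by $\gamma$ at the times $\lceil r^j\rceil$. This schedule is safe if and only if $\gamma r\le1$.*

For this geometric schedule, $\sum_t\beta_t=\infty$ if and only if $\gamma r\ge1$. Hence $r=1/\gamma$ is the only choice that is safe and also gives the current task an infinite total step.

### 5.2 Convex Decay

**Corollary 5.2.** *A convex schedule is safe if and only if $\min\{1,p_t\}$ converges.*

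All convex schedules of size $t^{-o(1)}$ are therefore safe. In contrast, the schedule given for large $t$ by

$$\lambda_t=t^{-1/2-a\sin\log\log t},\qquad 0<a\le1/10,$$

is unsafe, although it is decreasing and convex and satisfies $D_t=\Theta(\lambda_t/t)$.

### 5.3 The Forgetting Term

Han et al. (2023) propose choosing step sizes to minimize the sum of

$$\Gamma_t=\frac{\beta_t^2L}{2}\|\nabla g(x^t)\|^2-\beta_t(1-\alpha L)\langle\nabla f(x^t),\nabla g(x^t)\rangle .$$

**Corollary 5.3.** *Along an admissible run with $\inf_t\|\nabla g(x^t)\|>0$, the series $\sum_t\Gamma_t$ converges if and only if $\sum_t\lambda_t^2<\infty$. On one fixed pair of tasks, there is a convergent run with $\sum_t\Gamma_t=\infty$, and a nonconvergent run for which $\sum_t\Gamma_t$ converges.*

## 6 Conclusion

We classified, up to asymptotic equivalence, the monotone schedules under which replay with two step sizes converges on all analytic tasks. At or below the rate $t^{-1+o(1)}$, the shape of the schedule is irrelevant. Otherwise, the decay exponent must have a limit and the schedule must avoid abrupt drops. These are worst-case results for exact gradients and a fixed $\alpha$, and the polynomials in the counterexample have high degree. The corresponding classification under mini-batch noise remains open, as does the case in Remark 4.6.

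## A Additional Background

We say *subanalytic* for definable in $\mathbb R_{\rm an}$, that is, globally subanalytic. We say *definable* for definable in the larger structure $\mathbb R_{\rm an,exp}$. Both structures are o-minimal. The restrictions of $f$, $g$ and their derivatives to $X$ are subanalytic, as is $\lambda\mapsto\lambda^\kappa$ for rational $\kappa$.

We use the following facts. The first three hold in either structure. For the first four, see van den Dries and Miller (1996).

- **(O1)** Definability is preserved by first-order definitions, such as suprema. A definable family of nonempty sets has a definable selection.
- **(O2)** Apart from finitely many points, the domain of a definable function of one variable splits into finitely many intervals on which it is $C^1$ and monotone. Their number is uniformly bounded in a definable family. Hence a bounded definable curve has an integrable derivative, with a uniform bound over a uniformly bounded family.
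- **(O3)** A definable map on $S\subset\mathbb R^{1+k}$ is $C^1$ on an open definable set $\Omega\subset S$ such that $S\setminus\Omega$ has empty interior. If a definable set has empty interior, so do all but finitely many of its slices over the first coordinate. A definable subset of $\mathbb R$ with empty interior is finite.
- **(O4)** A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. If it is positive, it exceeds $\lambda^N$ near $0$ for some integer $N\ge1$. If it is bounded, its derivative is $O(\lambda^{a-1})$ for some $a>0$.
- **(O5)** If $F(y,v)$ is subanalytic and integrable in $v$ for each $y$, then $y\mapsto\int F(y,v)\,dv$ is definable (Comte et al., 2000; Cluckers and Miller, 2011).

## B Theoretical Analysis

### B.1 Additional Lemmas

Assumption 3.1 holds throughout this subsection. We exclude the trivial case in which $f$ and $g$ are both constant. The constant $\lambda_*\in(0,1)$ may be decreased from one statement to the next. In particular, $h_\lambda$ is nonconstant for $0<\lambda<\lambda_*$. Put

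$$s_\lambda(x)=\|\nabla h_\lambda(x)\|,\qquad G=1+\max_X\|\nabla g\|,\qquad I_\lambda=h_\lambda(X).$$

For $v\in I_\lambda$, let $\sigma(\lambda,v)$ be the minimum of $s_\lambda$ on $\{x\in X:h_\lambda(x)=v\}$, and let $\pi(\lambda,v)$ be a subanalytic choice of minimizer. Differentiating $h_\lambda(\pi(\lambda,v))=v$ gives $1\le\sigma\|\partial_v\pi\|$ for all but finitely many $v$. By (O2),

$$\sup_{0<\lambda<1}\int_{I_\lambda}\frac{dv}{\sigma(\lambda,v)}<\infty.\tag{5}$$

On $W=\{(\lambda,\zeta):0<\zeta<\lambda<\lambda_*\}$ we use a threshold $\eta$ of one of two types.

- **Type I:** $\eta(\lambda,\zeta)=\lambda^\kappa$, with $\kappa>0$ rational.
- **Type II:** $\eta(\lambda,\zeta)=\zeta^N$, with $N$ from Lemma B.3.

Define

$$\Phi(\lambda,\zeta,v)=\int_{\min I_\lambda}^{v}\frac{dy}{\max\{\sigma(\lambda,y),\eta(\lambda,\zeta)\}},\qquad H(\lambda,\zeta,x)=\Phi(\lambda,\zeta,h_\lambda(x)).$$

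Both functions are nonnegative, bounded by (5), and definable by (O5). The next lemmas control the change of $H$ in each argument.

**Lemma B.1.** *There is $c\in(0,1/2]$ with the following property. Let $(\lambda,\zeta)\in W$, $x\in X$ and $s=s_\lambda(x)$. Suppose that $x^+=x-\alpha(\nabla h_\lambda(x)+e)$ lies in $X$, where $\|e\|\le cs$. Then*

$$h_\lambda(x^+)\le h_\lambda(x)-4cs^2,\qquad s_\lambda(x^+)\le4s,$$

$$H(\lambda,\zeta,x^+)\le H(\lambda,\zeta,x)-c\,\bigl(s-\eta(\lambda,\zeta)\bigr).$$

*Proof.* For small $\lambda_*$, all the gradients $\nabla h_\lambda$ are $L'$-Lipschitz on $X$, with $\alpha L'<2$. The step therefore lowers $h_\lambda$ by at least

$$\Bigl(\alpha(1-c)-\tfrac12L'\alpha^2(1+c)^2\Bigr)s^2,$$

which is at least $4cs^2$ for small $c$. On the segment from $x$ to $x^+$ we have $s_\lambda\le s+L'\alpha(1+c)s\le4s$. Every value between $h_\lambda(x^+)$ and $h_\lambda(x)$ is attained on this segment, so $\sigma\le4s$ at these values. Hence $H$ decreases by at least $4cs^2/\max\{4s,\eta\}\ge c(s-\eta)$. ∎

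**Lemma B.2.** *There is $\delta\in(0,1)$, depending only on $f,g,X$, such that*

$$|g(x)-g(y)|\le\lambda^{\delta-1}\bigl(s_\lambda(x)+s_\lambda(y)\bigr)$$

*whenever $0<\lambda<\lambda_*$, $x,y\in X$ and $h_\lambda(x)=h_\lambda(y)$.*

*Proof.* Let $C(\lambda)$ be the infimum of $1/\lambda$ and all nonnegative constants that can replace $\lambda^{\delta-1}$ at this value of $\lambda$. This function is subanalytic. If it vanishes near $0$, we are done.

Otherwise it is positive near $0$. By (O1), there are subanalytic curves $x(\lambda),y(\lambda)\in X$ with equal values of $h_\lambda$ and

$$|g(x)-g(y)|>\tfrac12C(\lambda)\bigl(s_\lambda(x)+s_\lambda(y)\bigr).$$

Differentiating $h_\lambda(x(\lambda))=h_\lambda(y(\lambda))$ gives

$$|g(x)-g(y)|\le s_\lambda(x)\|x'\|+s_\lambda(y)\|y'\|.$$

Thus $C(\lambda)\le2\max\{\|x'\|,\|y'\|\}=O(\lambda^{a-1})$ for some $a>0$, by (O4). Any positive $\delta<\min\{a,1\}$ gives $C(\lambda)<\lambda^{\delta-1}<1/\lambda$ near $0$, which proves the claim. ∎

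**Lemma B.3.** *There is an integer $N\ge1$ for which the type II function $\Phi$ is $N$-Lipschitz in $\zeta$ on $W$.*

*Proof.* Let $\nu(\lambda,\eta)=\eta^{-1}|\{v\in I_\lambda:\sigma(\lambda,v)\le\eta\}|$. The set being measured is a union of a bounded number of intervals and points, so $\nu$ is subanalytic. For fixed $\lambda$, (5) gives $\nu\le\int_{\{\sigma\le\eta\}}dv/\sigma\to0$ as $\eta\to0$. Hence

$$E(\lambda,\zeta)=\sup\{\eta\in(0,1]:\nu(\lambda,\eta')\le\zeta\text{ for all }0<\eta'\le\eta\}$$

is positive, subanalytic and nondecreasing in $\zeta$.

By (O3), for every $0<\lambda\le\lambda_*$ and $\zeta>0$, the function $E$ is continuous at some $(\lambda,\zeta')$ with $\zeta'<\zeta$. So $E(\cdot,\zeta)$ is locally bounded away from zero. By compactness, $\inf_{\zeta\le\lambda\le\lambda_*}E(\lambda,\zeta)>0$. By (O4), this infimum exceeds $\zeta^N$ for small $\zeta$. After decreasing $\lambda_*$, we obtain $\nu(\lambda,\zeta^N)\le\zeta$ on $W$.

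The integrand of $\Phi$ is locally Lipschitz in $\zeta$, with derivative $-N\zeta^{-N-1}\mathbf 1\{\sigma<\zeta^N\}$ almost everywhere. The integral of its absolute value over $I_\lambda$ is at most $N\nu(\lambda,\zeta^N)/\zeta\le N$. Fubini's theorem finishes the proof. ∎

**Lemma B.4.** *For either type of threshold, there is an integrable function $A\ge0$ on $(0,\lambda_*)$ such that, for $x\in X$ and $0<\zeta<\lambda'\le\lambda<\lambda_*$,*

$$|H(\lambda,\zeta,x)-H(\lambda',\zeta,x)|\le\int_{\lambda'}^{\lambda}\left(A(r)+\frac{2r^{\delta-1}s_r(x)}{\eta(r,\zeta)}\right)dr.$$

The function $A$ may depend on the threshold, but $\delta$ does not. This allows us to choose $\kappa$ after $\delta$.

*Proof.* Let $S=\{(\lambda,\zeta,v):(\lambda,\zeta)\in W,\ v\in I_\lambda\}$. By (O3), the maps $\Phi,\sigma,\pi$ are $C^1$ on an open definable set $\Omega\subset S$, and we may assume that every $\lambda$-slice of $S\setminus\Omega$ has empty interior. On $\Omega$ we have $\Phi_v=1/\max\{\sigma,\eta\}$ and $|\Phi_\zeta|\le N$. Define

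$$A(\lambda)=\sup\bigl\{|\Phi_\lambda+g(\pi(\lambda,v))\,\Phi_v|:(\lambda,\zeta,v)\in\Omega\bigr\}.$$

We first show that $A$ is integrable. Choose a definable curve $(\lambda,\zeta(\lambda),v(\lambda))$ in $\Omega$ along which the expression in the supremum is at least $\frac12\min\{A(\lambda),1/\lambda\}$. Put $y(\lambda)=\pi(\lambda,v(\lambda))$ and $\phi(\lambda)=\Phi(\lambda,\zeta(\lambda),v(\lambda))$. Since $v=h_\lambda(y)$, we have $v'=g(y)+\langle\nabla h_\lambda(y),y'\rangle$ near $0$. The chain rule and the bound $\sigma\Phi_v\le1$ give

$$|\Phi_\lambda+g(y)\Phi_v|\le|\phi'|+N|\zeta'|+\|y'\|.$$

The right side is integrable by (O2). Hence $\min\{A,1/\lambda\}$ is integrable near $0$. The definable set $\{\lambda:A(\lambda)\ge1/\lambda\}$ therefore contains no interval $(0,a)$, so it misses one. Thus $A$ is integrable after decreasing $\lambda_*$.

If $(r,\zeta,h_r(x))\in\Omega$, Lemma B.2 applied to $x$ and $\pi(r,h_r(x))$ gives

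$$|\partial_rH(r,\zeta,x)|=|\Phi_\lambda+g(x)\Phi_v|\le A(r)+\frac{2r^{\delta-1}s_r(x)}{\eta(r,\zeta)}.\tag{6}$$

Fix $r$. For all but finitely many $\zeta$, only finitely many $v$ satisfy $(r,\zeta,v)\in S\setminus\Omega$. The level sets of the nonconstant analytic function $h_r$ have measure zero. By Fubini's theorem, for almost every $(\zeta,x)$, inequality (6) holds for almost every $r\in(\zeta,\lambda_*)$.

The function $\Phi$ is locally Lipschitz in $(\zeta,v)$, locally uniformly in $\lambda$. It is continuous on the open set $\Omega$, whose slices are dense in those of $S$. It follows that $\Phi$ is continuous on $S$, and so $H$ is continuous. By (O2), $r\mapsto H(r,\zeta,x)$ is absolutely continuous on compact intervals. Integrating (6) proves the lemma for almost every $(\zeta,x)$. Continuity extends it to all $(\zeta,x)$. ∎

### B.2 Proofs of the Main Results

**Proof of Lemma 4.1.** Put $s_t=s_{\lambda_t}(x^t)=\|x^{t+1}-x^t\|/\alpha$. For large $t$, Lemma B.1 gives

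$$h_{\lambda_{t+1}}(x^{t+1})\le h_{\lambda_t}(x^t)-4cs_t^2+D_t\max_X|g|.$$

Summing gives $\sum_ts_t^2<\infty$. Hence $\|\nabla f(x^t)\|\le s_t+G\lambda_t\to0$. ∎

**Proof of Theorem 4.2.** We have $q(U)>0$ for $U\ne0$, $q'(U)=12U(U-2)(U-3)$, and

$$Q_U=2U\theta^2+q'(U)(1-\theta)^2,\qquad Q_\theta=2(1+U^2)\theta-2q(U)(1-\theta).$$

We need three properties of $Q$.

- **(Q1)** $Q_U/U\ge1$ for $|U|\ge4$.
- **(Q2)** $Q_U(b,0)<0$ for $b\in\{-1,5/2\}$.
- **(Q3)** The only critical point of $Q$ is $(0,0)$.

Property (Q1) follows from $Q_U/U\ge2\theta^2+2(1-\theta)^2$, and (Q2) from the formula for $q'$. For (Q3), the equation $Q_\theta=0$ gives $\theta\in[0,1)$ and $\theta/(1-\theta)=q(U)/(1+U^2)$. If $U\notin\{0\}\cup[2,3]$, then $Q_U$ is nonzero with the sign of $U$. On $[2,3]$ we have $q\ge27$ and $q'\ge-9$, so $Q_U/(1-\theta)^2\ge4(2.7)^2-9>0$. Thus a critical point has $U=0$, and then $\theta=0$.

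Choose an odd $m\ge5$ and an even $n$ with

$$mk_1+40\le n<mk_2-8,$$

which is possible for large $m$. Set

$$\omega=\frac1{2m},\qquad X=[0,\bar z]\times[-1,1]\times[0,1],\qquad\epsilon=\tfrac12(\bar z/2)^m,$$

where $\bar z$ is sufficiently small in terms of $m$ and $n$.

Let $P$ be the second term of $f$ in (2). It is a polynomial divisible by $z^{n-8}$. For small $\bar z$, its first and second partial derivatives are bounded in absolute value by $z^{n-11}$ on $X$. Also $\nabla f$ is $1$-Lipschitz on $X$. Writing $U_t=(u_t-z_t)/z_t^2$, the update is

$$z_{t+1}=z_t-\alpha w_t,\qquad w_t=z_t^m+P_z(x^t)-\epsilon\lambda_t(1-z_t),$$

$$u_{t+1}=u_t-\alpha z_t^{n-2}Q_U(U_t,\theta_t),\qquad\theta_{t+1}=\theta_t-\alpha z_t^nQ_\theta(U_t,\theta_t).$$

If $z_t=0$, then $u_t$ and $\theta_t$ do not move.

*Step 1: the box is invariant.* Let $x^t\in X$. Since $|P_z|\le z^m/2$, we have

$$z_t^m/2-\epsilon\lambda_t\le w_t\le2z_t^m.\tag{7}$$

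Hence $z_{t+1}\ge z_t/2$. If $z_t=0$, then $z_{t+1}=\alpha\epsilon\lambda_t$, so $z_{t+1}>0$ in all cases. If $z_t\ge\bar z/2$, then $w_t\ge0$. Otherwise $z_{t+1}\le\bar z/2+\epsilon\le\bar z$.

The coordinate $u$ moves by at most $1/2$. When $|u_t|\ge1/2$, it moves toward zero by (Q1). Finally, $\theta_{t+1}$ is a convex combination of $0$, $1$ and $\theta_t$. The weights of $0$ and $1$ are $2\alpha z_t^n(1+U_t^2)$ and $2\alpha z_t^nq(U_t)$, and both lie in $[0,1/2]$. So $x^{t+1}\in X$, and the run is admissible with $L=1$.

By (7), for each $a>0$ and all large $t$, the coordinate $z_t$ decreases by a fixed amount whenever $z_t\ge a$. Its upward moves are at most $\epsilon\lambda_t\to0$. Therefore $z_t\to0$.

*Step 2: $z_t$ is almost monotone.* We claim that $w_t\ge-z_t^{n+10}$ for all large $t$. Since $z_t>0$ for $t\ge1$ and $z_t\to0$, there is a time $t\ge1$ with $w_t\ge0$. We use induction from that time.

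If $w_t\ge-z_t^{n+10}$, then $z_t/2\le z_{t+1}\le2z_t$. Lowering $\lambda$ increases $\partial_zh_\lambda$, so $w_{t+1}\ge\partial_zh_{\lambda_t}(x^{t+1})$. The mean value theorem gives

$$w_{t+1}\ge(1-\alpha a_t)w_t-2\alpha(2z_t)^{n-11}z_t^{n-11}\ge(1-\alpha a_t)w_t-\alpha z_t^{n+m+10}.$$

Here $a_t$ is the value of $mz^{m-1}+P_{zz}+\epsilon\lambda_t$ at an intermediate point, so $z_t^m\le a_t\le1$ for small $\bar z$.

If $w_t\ge0$, then $w_{t+1}\ge-z_t^{n+m+10}\ge-(z_t/2)^{n+10}\ge-z_{t+1}^{n+10}$. If $w_t<0$, then $z_{t+1}>z_t$ and

$$w_{t+1}\ge-(1-\alpha z_t^m)z_t^{n+10}-\alpha z_t^{n+m+10}=-z_t^{n+10}\ge-z_{t+1}^{n+10}.$$

This proves the claim. Together with (7) and the definition of $w_t$, it gives, for large $t$,

$$-2z_t^m\le z_{t+1}-z_t\le z_t^{n+10},\qquad\epsilon\lambda_t\le(1+2z_t)z_t^m.\tag{8}$$

*Step 3: $(0,0)$ is a limit point of $(U_t,\theta_t)$.* Suppose not. By (Q1) and (Q3), $\|\nabla Q(U_t,\theta_t)\|$ is then bounded away from zero for large $t$.

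Let $V=P/z^n\ge0$. With $z=z_t$ held fixed, the pair $(u,\theta)$ takes a gradient step on $P$, whose gradient is $1$-Lipschitz on $X$. This step lowers $P$ by at least

$$\tfrac\alpha2(P_u^2+P_\theta^2)\ge\tfrac\alpha2z_t^{2n}\|\nabla Q(U_t,\theta_t)\|^2.$$

Also $|V_z|=O(z^{-9})$ on $X$. Hence there are constants $c_1,C_1>0$ such that, for large $t$,

$$V(x^{t+1})\le V(x^t)-c_1z_t^n+C_1|z_{t+1}^{-8}-z_t^{-8}|.$$

By (8),

$$|z_{t+1}^{-8}-z_t^{-8}|\le z_{t+1}^{-8}-z_t^{-8}+16z_t^{n+1}.$$

The last term is negligible compared with $z_t^n$. Summing from a fixed large $t_0$ gives $\sum_{t=t_0}^{T-1}z_t^n=O(z_T^{-8})$. By (8) again, $z_t^m\ge\epsilon\lambda_T/2$ for $t_0\le t\le T$. Thus $T\lambda_T^{(n+8)/m}=O(1)$. This contradicts (3), because $n+8<mk_2$.

It follows that $\liminf_t\theta_t=0$. For the rest of the proof, suppose for contradiction that $\theta_t\to0$.

*Step 4: $-1\le U_t<5/2$ for all large $t$.* Let $b\in\{-1,5/2\}$. We show that $U_t\ge b$ implies $U_{t+1}\ge b$ for large $t$. By (Q2), there is $a>0$ such that $Q_U(U,\theta_t)\le-a$ for $U\in[b,b+a]$ and large $t$.

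By (8), $|U_{t+1}-U_t|=O(z_t^{m-3})\to0$. This settles the case $U_t>b+a$. If $U_t\in[b,b+a]$, then $u$ increases by at least $\alpha az_t^{n-2}$, while $z+bz^2$ increases by at most $2z_t^{n+10}$. So the inequality $u\ge z+bz^2$ is preserved, as required.

By Step 3, $U_t$ is close to $0$ infinitely often. Hence it eventually stays at or above $-1$, and it cannot reach $5/2$ at a large time.

*Step 5: a fast drop gives $U\ge3$.* Take a large $t$ satisfying (4). Write $z=z_t$ and $J=\lceil z^{-mk_1-1}\rceil$. We have $J(2z)^{n+10}\le z$ and $J(2z)^{n-11}\le z^2$. By (8) and induction,

$$z_j\le2z,\qquad|u_j-u_t|\le z^2\qquad(t\le j\le t+J).$$

We claim that some $t'\in[t,t+J/2]$ satisfies

$$\epsilon\lambda_{t'}\le(1-6mz)z^m.$$

If $\epsilon\lambda_t\le z^m/2$, take $t'=t$. Otherwise $\lambda_t\ge z^m$, and we take $t'=t+\lceil\lambda_t^{-k_1}\rceil\le t+J/2$. Then (4) and (8) give $\epsilon\lambda_{t'}\le(1-\sqrt z)(1+2z)z^m$, which proves the claim for small $z$.

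If $t'\le j\le t+J$ and $z_j>z-5z^2$, then

$$w_j\ge(1-5mz)z^m-(2z)^{n-11}-(1-6mz)z^m\ge z^{m+1}.$$

If this held for all such $j$, the first coordinate would fall by at least $\alpha z^{m+1}J/2\ge\alpha/2$. This is impossible for large $t$, since $z_{t'}\le2z$. So some $j\in[t',t+J]$ has $z_j\le z-5z^2$.

Step 4 gives $u_t\ge z-z^2$, and hence

$$u_j-z_j\ge(z-2z^2)-(z-5z^2)=3z^2\ge3z_j^2.$$

Thus $U_j\ge3$, contradicting Step 4. Therefore $\limsup_t\theta_t>0$. ∎

**Proof of Theorem 4.3.** Use a type I threshold with a rational $\kappa\in(1,1+\delta)$, and omit $\zeta$ from the notation. Since $\underline p\ge1$, we have $\sum_t\lambda_t^\kappa<\infty$.

We evaluate $H$ at a delayed ratio $\mu_t$, which is lowered only when $\nabla f$ is small. Let $K=G+G/c$. Choose $t_0$ with $\lambda_{t_0}<\lambda_*$, and define

$$\mu_{t_0}=\lambda_{t_0},\qquad\mu_{t+1}=\min\Bigl\{\mu_t,\ \max\bigl\{\lambda_{t+1},\ \|\nabla f(x^{t+1})\|/K\bigr\}\Bigr\}.$$

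Then $\mu_t$ is nonincreasing and $\mu_t\ge\lambda_t$. Put $s_t=s_{\mu_t}(x^t)$. Update (1) is a gradient step on $h_{\mu_t}$ with error $e_t=(\lambda_t-\mu_t)\nabla g(x^t)$.

If $\mu_t=\lambda_t$, then $e_t=0$. If $\mu_t>\lambda_t$, then $\|\nabla f(x^t)\|\ge K\mu_t$, so $s_t\ge G\mu_t/c$. In that case $\|e_t\|\le cs_t$ and $\mu_t^\kappa\le s_t/2$. In both cases, Lemma B.1 gives

$$H(\mu_t,x^{t+1})\le H(\mu_t,x^t)-\tfrac c2s_t+c\lambda_t^\kappa.$$

If $\mu_{t+1}<\mu_t$, then $\|\nabla f(x^{t+1})\|\le K\mu_{t+1}$. So $s_r(x^{t+1})\le(K+G)r$ for $r\in[\mu_{t+1},\mu_t]$, and Lemma B.4 gives

$$H(\mu_{t+1},x^{t+1})\le H(\mu_t,x^{t+1})+\int_{\mu_{t+1}}^{\mu_t}\bigl(A(r)+2(K+G)r^{\delta-\kappa}\bigr)\,dr.$$

This also holds when $\mu_{t+1}=\mu_t$. The integrand is integrable at $0$, since $\delta-\kappa>-1$. Adding the two inequalities and summing over $t$ gives $\sum_ts_t<\infty$. Finally, $\|x^{t+1}-x^t\|\le2\alpha s_t$. ∎

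**Proof of Theorem 4.4.** The hypothesis with $k=1$ gives $\lambda_{t+1}/\lambda_t\to1$. We will choose a threshold and numbers $\zeta_t\in(0,\lambda_t)$, for large $t$, such that $\eta_t=\eta(\lambda_t,\zeta_t)$ satisfies

$$\sum_t\eta_t<\infty,\qquad\sum_t|\zeta_{t+1}-\zeta_t|<\infty,\qquad\rho_t:=\frac{\lambda_{t+1}^{\delta-1}D_t}{\eta_{t+1}}\to0.\tag{9}$$

We first show that (9) suffices. Put $s_t=s_{\lambda_t}(x^t)$ and $H_t=H(\lambda_t,\zeta_t,x^t)$. For $r\in[\lambda_{t+1},\lambda_t]$, we have $s_r(x^{t+1})\le4s_t+GD_t$ and $\eta(r,\zeta_{t+1})\ge\eta_{t+1}$. Change first $x$, then $\zeta$, then $\lambda$. Lemmas B.1, B.3 and B.4 give

$$H_{t+1}\le H_t-c(s_t-\eta_t)+N|\zeta_{t+1}-\zeta_t|+\int_{\lambda_{t+1}}^{\lambda_t}A(r)\,dr+2\rho_t(4s_t+GD_t).$$

Eventually $8\rho_t\le c/2$, and summing gives $\sum_ts_t<\infty$. So the run has finite length.

*Case $\underline p>0$.* Use type I with a rational $\kappa\in(1/\underline p,\,1/\underline p+\delta)$, and take $\zeta_t=\lambda_t/2$. Since $\lambda_t\le t^{-\underline p+o(1)}$, we have $\sum_t\lambda_t^\kappa<\infty$. For any $k\in(\kappa-\delta,\,1/\underline p)$, we get $\rho_t=O(\lambda_t^{\delta+k-\kappa})\to0$. Thus (9) holds.

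*Case $\underline p=0$.* Use type II. Let $\chi=(1-\delta/2)/N\in(0,1)$ and

$$\zeta_{t+1}=\lambda_{t+1}^{-\chi}D_t^{1/N},\qquad\text{so that}\qquad\eta_{t+1}=\lambda_{t+1}^{\delta/2-1}D_t.$$

Then $\rho_t=\lambda_{t+1}^{\delta/2}\to0$. For large $t$, we also have $\eta_{t+1}\le2\int_{\lambda_{t+1}}^{\lambda_t}r^{\delta/2-1}dr$, which is summable.

The hypothesis gives $D_t^{1/N}\le\lambda_{t+1}^2$ for large $t$, so $0<\zeta_{t+1}<\lambda_{t+1}$. If $D_t\le D_{t-1}$, then

$$\zeta_{t+1}-\zeta_t\le D_t^{1/N}\bigl(\lambda_{t+1}^{-\chi}-\lambda_t^{-\chi}\bigr)\le\chi\lambda_{t+1}^{1-\chi}D_t\le D_t.$$

If $D_t>D_{t-1}$, then $\zeta_{t+1}-\zeta_t\le\lambda_t$, and these terms are summable by hypothesis. The positive sequence $\zeta_t$ therefore has finite upward variation, and hence finite total variation. Thus (9) holds. ∎

**Proof of Theorem 4.5.** Asymptotic schedules have the same $\underline p$. Being gradual is also shared by asymptotic schedules $\lambda$ and $\tilde\lambda$, because $\lambda_t^{-k}\le\tilde\lambda_t^{-k'}$ for large $t$ whenever $k<k'$.

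*Part 1.* Theorem 4.3 gives sufficiency. Conversely, let $\underline p<1$. Round $\lambda_t$ down to the grid $\{e^{-\sqrt j}:j\ge1\}$. This gives a schedule $\tilde\lambda$ asymptotic to $\lambda$, with infinitely many jumps. A jump from $\tilde\lambda_t=e^{-\sqrt j}$ removes at least the fraction

$$1-e^{\sqrt j-\sqrt{j+1}}\sim\frac1{2\log(1/\tilde\lambda_t)}.$$

So $\tilde\lambda$ satisfies (4) infinitely often, with $k_1=1$ and any $\omega>0$. It satisfies (3) infinitely often for any $k_2\in(1,1/\underline p)$. By Theorem 4.2, it is unsafe.

*Part 2, necessity.* If a schedule is not gradual, there are $k_1\in[1,1/\underline p)$ and $\gamma<1$ such that $\lambda_{t+\lceil\lambda_t^{-k_1}\rceil}\le\gamma\lambda_t$ infinitely often. This implies (4) for any $\omega>0$. Condition (3) holds infinitely often for $k_2\in(k_1,1/\underline p)$. So the schedule is unsafe, and the same argument applies to every schedule asymptotic to it.

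*Part 2, sufficiency.* Let $\lambda$ be gradual. By Part 1, we may assume $\underline p<1$, and then $\lambda_{t+1}/\lambda_t\to1$. Choose $k_i\in[1,1/\underline p)$ increasing to $1/\underline p$. Choose times $T_2<T_3<\cdots$ such that

$$\lambda_{T_i}\le2^{-i},\qquad\lambda_{t+\lceil\lambda_t^{-k_i}\rceil}>(1-1/i)\lambda_t\quad\text{for all }t\ge T_i.$$

Let $t_0=T_2$. Given $t_j$, let $i_j$ be the largest $i$ with $T_i\le t_j$. Let $t_{j+1}$ be the first time with $\lambda_t\le(1-1/i_j)\lambda_{t_j}$. Then $i_j\to\infty$, and

$$t_{j+1}-t_j\ge\lambda_{t_j}^{-k_{i_j}},\qquad\frac{\lambda_{t_{j+1}}}{\lambda_{t_j}}\to1,\qquad\sum_j\lambda_{t_j}\le\sum_{i\ge2}i\,2^{-i}<\infty.$$

For the last bound, the terms with $i_j=i$ are dominated by a geometric series with first term $2^{-i}$ and ratio $1-1/i$.

Let $\tilde\lambda$ agree with $\lambda$ up to time $t_0$ and at each $t_j$, and let it be linear between consecutive $t_j$. It is a schedule asymptotic to $\lambda$. On $[t_j,t_{j+1})$, its decrement is constant, positive and at most $\lambda_{t_j}^{1+k_{i_j}}$. After $t_0$, the decrement can increase only at the times $t_j$. So $\tilde\lambda$ satisfies the hypotheses of Theorem 4.4 and is safe.

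*Part 3.* Fix $k\in[1,1/\underline p)$. For large $t$,

$$\lambda_{t+1}\ge\lambda_{t+\lceil\lambda_t^{-k}\rceil}>\lambda_t/2.$$

Given a large $T$, let $t$ be the last index with $\lambda_t\ge2\lambda_T$. This index tends to infinity with $T$. The display gives $T>\lambda_t^{-k}$ and $\lambda_t<2\lambda_{t+1}<4\lambda_T$. Hence $\lambda_T>T^{-1/k}/4$, so $\overline p\le1/k$. Letting $k$ increase to $1/\underline p$ finishes the proof. ∎

## C Derivations for Section 5

**Proof of Corollary 5.1.** If $\underline p\ge1$, Theorem 4.3 applies. If $\underline p<1$, Definition 3.2 fails at $k=1$, so the schedule is unsafe by Theorem 4.5. For the geometric schedule, $p_t\to\log(1/\gamma)/\log r$. ∎

**Proof of Corollary 5.2.** The sequence $\min\{1,p_t\}$ converges if and only if $\underline p\ge1$ or $\underline p=\overline p$. Parts 2 and 3 of Theorem 4.5 show that this is necessary for safety. If $\underline p\ge1$, Theorem 4.3 gives safety.

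It remains to treat $\underline p=\overline p=p<1$. A convex schedule has $D_t>0$ for large $t$, since it is positive and tends to zero. Convexity also gives, for large $t$,

$$D_t\le\frac{2\lambda_{\lfloor t/2\rfloor}}t=t^{-1-p+o(1)}=O(\lambda_t^{1+k})\qquad\text{for every }k<1/p.$$

Only finitely many $t$ have $D_t>D_{t-1}$. So Theorem 4.4 applies. ∎

**Proof of Corollary 5.3.** Substituting $\alpha\nabla f(x^t)=x^t-x^{t+1}-\alpha\lambda_t\nabla g(x^t)$ gives

$$\Gamma_t=\alpha\Bigl(1-\frac{\alpha L}2\Bigr)\lambda_t^2\|\nabla g(x^t)\|^2+(1-\alpha L)\lambda_t\langle\nabla g(x^t),x^{t+1}-x^t\rangle.$$

The inner product equals $g(x^{t+1})-g(x^t)+O(\|x^{t+1}-x^t\|^2)$. The series formed by the second term therefore converges, by Dirichlet's test and Lemma 4.1. This proves the first statement.

For the examples, take the tasks of Theorem 4.2 with $k_1=1$ and $k_2=5/4$. On their box, $\nabla g$ is bounded away from zero. The schedule $(t+2)^{-1/3}$ is safe by Corollary 5.2 and is not square summable. The schedule obtained by rounding $(t+2)^{-2/3}$ down to a power of two is square summable. It satisfies (3) and (4) infinitely often, so its runs in the box do not converge. ∎
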